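\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\pfa}{P_{\mathsf{FA}}}
\newcommand{\pmd}{P_{\mathsf{MD}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The False Alarm--Misdetection Trade-Off of Non-Adaptive Group Testing at Low Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest number of non-adaptive tests that meets given false alarm (FA) and misdetection (MD) probabilities is determined to within $o(1)$ tests per defective. The minimum is over all pooling graphs and all detectors, with a Bernoulli prior and with either noiseless tests or any fixed discrete memoryless noise on the outcomes. The prevalence and the FA probability tend to zero, and the MD probability stays away from one. The converse needs no further assumption. The matching construction requires that neither error target be too small and that the expected number of defectives be at least polylogarithmic. Shannon's rate-distortion bound is in general not attainable, and the gap is computed. It is optimal, at this precision, to leave some elements untested and to merge the others into blocks of two consecutive sizes.
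\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing \cite{dorfman,survey} looks for the defective elements of a population by testing pools of elements. At a fixed prevalence, exact non-adaptive detection cannot improve on individual testing \cite{aldridge}. A scheme is then judged by its number of tests, its false alarm (FA) probability and its misdetection (MD) probability. Ben Yacoub, Liva, Paolini and Chiani \cite{source} computed these probabilities, averaged over sparse pooling graph ensembles, for combinatorial orthogonal matching pursuit (COMP) and definite defective (DD) detection. This raises the question of what the best graph and the best detector can achieve.

The leading term is known. With $k$ defectives among $n$ elements, missing a fraction $\eps$ of them reduces the number of noiseless tests from about $k\log_2(n/k)$ to about $(1-\eps)k\log_2(n/k)$ \cite{SC16,SC17}. One-sided and asymmetric criteria are treated in \cite{MS25}, and efficient schemes for approximate recovery, with and without noise, are given in \cite{CGHL,noisySC}. These results hold up to a factor $1+o(1)$, a precision at which $O(k)$ false alarms have no visible effect. Shannon's rate-distortion function is a lower bound that does depend on them \cite{KP21}, but it ignores the structure of the tests. Correlations between overlapping tests were used in \cite{AJM} to improve the counting bound.

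In this paper, we determine the trade-off to within $o(k)$ tests, for vanishing prevalence and FA probability and under the conditions of Theorem~\ref{thm:main}. Let $g$ be the mean number of elements declared defective per detected defective, and let $C$ be the capacity of the test noise channel. The optimal number of tests is
\[
\frac{(1-\eps)k}{C}\left[\ln\frac{en}{k}-\psi(g)\right]+o(k),
\]
where $\psi$ is the logarithm interpolated linearly between the integers. The main contribution is the converse. We show that, in any scheme with this few tests, the detected defectives form an almost maximal independent set in a graph that can be computed from the outcomes and from a small fraction of the detected defectives, once the missed ones are given. Such sets are counted by combining the Moon--Moser bound \cite{MM65}, in its fixed-size form \cite{nielsen}, with the random-order entropy method of \cite{radha}. The achievability proof is an ensemble average analysis that sharpens the overlap and information density arguments of \cite{AS12,SC16}. Leaving elements untested is taken from \cite{SC17}, and merging elements into blocks goes back to \cite{dorfman}.

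\section{Preliminaries}\label{sec:prel}

\subsection{Main Definitions}

The states $\bX=(X_1,\ldots,X_n)$ of the $n$ elements are independent, with $\Prob(X_v=1)=\delta$. The defective set is $\cI=\{v:X_v=1\}$, and $k=n\delta$ is its mean size.

\smallskip
\textit{Pooling Graphs}: A pooling graph is any bipartite graph between the $n$ elements and $m$ tests. We write $\xi=m/n$, and $\cN(c)$ for the set of elements in test $c$. Let $Z_c=1$ if $\cN(c)$ meets $\cI$, and $Z_c=0$ otherwise.

\smallskip
\textit{Test Model}: Fix two distinct distributions $W_0,W_1$ on a finite alphabet, each letter being possible under at least one of them. Given $\bX$, the outcomes $\bY=(Y_c)$ are independent and $Y_c\sim W_{Z_c}$. Let $W_p=(1-p)W_0+pW_1$, and let $F(p)$ be the mutual information of this channel under a Bernoulli$(p)$ input. Since $F''\le-\sum_y(W_1(y)-W_0(y))^2<0$, there is a unique maximizer $q\in(0,1)$. We set
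\[
C=F(q),\qquad Q=W_q,\qquad \lambda=-\ln(1-q).
\]
Noiseless tests have $Y_c=Z_c$ and $C=\lambda=\ln2$. We also use
\[
\Phi(s)=e^{s-\lambda}F(1-e^{-s}),\qquad s\ge0,
\]
for which $\Phi(0)=0$ and $\Phi(\lambda)=C$. With $p=1-e^{-s}$, one finds $\Phi'(s)=e^{-\lambda}D(W_1\|W_p)/(1-p)$. The divergence is strictly convex in $p$ and vanishes at $p=1$. Hence $\Phi$ is increasing and strictly concave, with initial slope
\[
J=e^{-\lambda}D(W_1\|W_0)\in(0,\infty].
\]

\textit{Detectors}: A detector maps $\bY$ to a set $\hI$. As in \cite{source}, the error probabilities are averaged over the elements:
\[
\pfa=\frac{\E|\hI\setminus\cI|}{n(1-\delta)},\qquad
\pmd=\frac{\E|\cI\setminus\hI|}{n\delta}.
\]
A randomized detector is covered by conditioning on its seed whenever we condition on $\bY$.

\smallskip
\textit{Notation}: Entropies are in nats, $h$ is the binary entropy function, and $L=\ln(1/\delta)$. Thus $H(\bX)=k(L+1)+o(k)$ as $\delta\to0$. The function $\psi$ on $[1,\infty)$ equals $\ln$ at the integers and is linear in between. It is increasing and concave, and
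\begin{equation}\label{eq:psi}
0\le\ln x-\psi(x)\le 1/x,\qquad \psi'(x)\le 2/x.
\end{equation}
For random sets $\cS\subseteq\cT$ with $\E|\cS|=s$ and $\E|\cT|\le t$, subadditivity and concavity of the entropy give
\begin{equation}\label{eq:subset}
H(\cS\mid\cT)\le t\,h(s/t)\le s\ln(et/s).
\end{equation}

\subsection{The Optimal Trade-Off}

For an FA target $\alpha$ and an MD target $\eps$, define
\begin{gather*}
g=1+\frac{\alpha(1-\delta)}{(1-\eps)\delta},\qquad
\ell=\ln\frac1{\delta+\alpha},\\
R=(1-\eps)\,\delta\,\bigl[L+1-\psi(g)\bigr].
\end{gather*}

\begin{theorem}[FA--MD trade-off]\label{thm:main}
Fix $W_0\ne W_1$. Consider any sequence of parameters $(n,\delta,\alpha,\eps)$ with $\delta\to0$, $\alpha\to0$ and $\eps$ bounded away from $1$.
\begin{enumerate}
\item Every pooling graph and detector with $\pfa\le\alpha$ and $\pmd\le\eps$ satisfy $C\xi\ge R-o(\delta)$.
\item If moreover $\eps\ge\ell^{-3/2}$, $\alpha\ge\delta\ell^{-3/2}$ and $n\delta\ge\ell^{15}$, then some pooling graph and detector eventually meet both targets with $C\xi\le R+o(\delta)$.
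\end{enumerate}
\end{theorem}

The theorem covers the linear regime, where $n\to\infty$ before $\delta\to0$, and the sparse regime $\delta=n^{\theta-1}$, $0<\theta<1$. The ratio $g$ may be bounded or unbounded. In every case $\delta g=\Theta(e^{-\ell})$, so that $nR=\Theta(k\ell)$. Implied constants may depend on the channel and on the distance of $\eps$ from $1$.

\section{Converse Analysis}\label{sec:converse}

In this section, we bound the entropy of the missed defectives and that of the detected defectives, given the outcomes. The two bounds yield the first part of Theorem~\ref{thm:main}. We start with the enumeration that produces $\psi$. Given an independent set of a graph, call a vertex \emph{free} if it is neither in the set nor adjacent to it.

\begin{lemma}[Almost maximal independent sets]\label{lem:mis}
Let $\Gamma$ be a random graph with vertices in a fixed finite set, and let $\cA$ be a random independent set of $\Gamma$ with $\E|\cA|=K>0$. Suppose that, on average, $\Gamma$ has at most $N$ vertices and at most $xN$ free vertices, where $0<x\le1$. Then
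\begin{equation}\label{eq:mis}
H(\cA\mid\Gamma)\le K\psi(N/K)+3Kx^{1/4}.
\end{equation}
\end{lemma}
\begin{proof}
Consider first a fixed graph on at most $N$ vertices. Let $T\ge1$ be the number of its independent sets of size $K$ with at most $xN$ free vertices. We bound $T$ in two ways.

The free vertices can be chosen in at most $(e/x)^{xN}\le e^{2N\sqrt x}$ ways. After their deletion the independent set is maximal. Take a vertex whose closed neighborhood has the smallest size, say $g_1$. The set contains a vertex of this neighborhood. Deleting the latter vertex and its neighbors removes at least $g_1$ vertices and leaves a maximal independent set of size $K-1$. By induction, the number of maximal independent sets of size $K$ is at most the largest product of $K$ positive integers with sum at most $N$. The concavity of $\psi$ gives
\begin{equation}\label{eq:count1}
\ln T\le K\psi(N/K)+2N\sqrt x.
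\end{equation}

Next, draw one of the $T$ sets uniformly and list it in a uniformly random order. When $i$ entries remain, the next one lies outside the closed neighborhoods of the earlier ones. A vertex that is not free lies outside them with probability at most $i/K$. The chain rule and Jensen's inequality give
\[
\ln T+\ln K!\le\sum_{i=1}^K\ln\left(xN+iN/K\right).
\]
Since $\ln(1+xK/i)\le\sqrt{xK/i}$, we obtain
\begin{equation}\label{eq:count2}
\ln T\le K\ln(N/K)+2K\sqrt x.
\end{equation}
Use \eqref{eq:count1} if $N/K\le x^{-1/4}$, and \eqref{eq:count2} with \eqref{eq:psi} otherwise. In both cases $\ln T$ is at most the right-hand side of \eqref{eq:mis}.

For a random pair $(\Gamma,\cA)$, apply this count to the disjoint union of $j$ independent copies. With probability tending to one, the numbers of vertices, free vertices and set members are within $o(j)$ of their means. The complementary event and the size of the set contribute $o(j)$ to the entropy. Dividing by $j\to\infty$ proves \eqref{eq:mis}.
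\end{proof}

We now fix a sequence of schemes as in the first part of Theorem~\ref{thm:main}. Lowering $\alpha$ or $\eps$ increases $R$, so we may take $\pfa=\alpha$ and $\pmd=\eps$. Then
\begin{align*}
K&:=\E|\cI\cap\hI|=(1-\eps)k,\\
N&:=\E|\hI|=gK=\Theta(ne^{-\ell}),
\end{align*}
and $N\le ne^{-\ell}$. We may also assume
\begin{equation}\label{eq:assume}
mC\le nR,
\end{equation}
since otherwise there is nothing to prove. In particular, $m\le\mu k\ell$ for a constant $\mu$. These conventions hold for the rest of the section. Our starting point is
\begin{align}
mC\ge I(\bX;\bY)={}&k(L+1)-H(\cI\setminus\hI\mid\bY)\nonumber\\
&-H(\cI\cap\hI\mid\bY,\cI\setminus\hI)+o(k).\label{eq:start}
\end{align}
By \eqref{eq:subset}, the two conditional entropies are at most $\eps k(L+1)+O(k)$ and $K\psi(g)+O(k)$. Hence
\begin{equation}\label{eq:deficit}
mC-I(\bX;\bY)=O(k).
\end{equation}
The goal is to replace both $O(k)$ entropy terms by $o(k)$.

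\begin{lemma}[Regularity of the tests]\label{lem:tests}
Let $\rho=\ell^{-1/4}$. One can set aside $O(k\sqrt\ell)$ tests so that any two distinct remaining tests $c,c'$ satisfy
\[
|\Prob(Z_c=1)-q|\le\rho,\qquad \delta\,|\cN(c)\cap\cN(c')|\le\rho.
\]
\end{lemma}
\begin{proof}
With $q_c=\Prob(Z_c=1)$, the left-hand side of \eqref{eq:deficit} is
\[
\sum_c\bigl[C-F(q_c)\bigr]+\Bigl[\sum_cH(Y_c)-H(\bY)\Bigr],
\]
and every bracket is nonnegative. A test with $|q_c-q|>\rho$ contributes $\Omega(\rho^2)$, so there are $O(k/\rho^2)$ such tests. Set them aside.

If two other tests share $s>\rho/\delta$ elements, then
\[
\mathrm{Cov}(Z_c,Z_{c'})=(1-q_c)(1-q_{c'})\bigl[(1-\delta)^{-s}-1\bigr]
\]
is $\Omega(\rho)$. The joint law of $(Y_c,Y_{c'})$ differs from the product of its marginals by this covariance times $(W_1-W_0)^{\otimes2}$. By Pinsker's inequality, $I(Y_c;Y_{c'})=\Omega(\rho^2)$. The last bracket above is at least the sum of these mutual informations over any family of disjoint pairs. A maximal family therefore has $O(k/\rho^2)$ pairs, and we set its tests aside as well.
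\end{proof}

Let $\partial v$ be the set of remaining tests that contain $v$, and let $d_v=|\partial v|$. Each remaining test has $\delta|\cN(c)|=\lambda+o(1)$. Also, two tests of $\partial v$ share a defective other than $v$ with probability at most $\rho$. Given $X_v$, bounded functions of their respective contents and outcomes thus have covariance $O(\rho)$. By Chebyshev's inequality, the average of such functions over $\partial v$ concentrates around its mean, uniformly over all $v$ with $d_v\ge\sqrt\ell$. We call this \emph{local concentration}.

\begin{lemma}[Misdetections and degrees]\label{lem:md}
We have
\begin{equation}\label{eq:md}
H(\cI\setminus\hI\mid\bY)\le\eps k(L+1)+o(k).
\end{equation}
Moreover, for each fixed $\gamma\in(0,1)$ there is a constant $a>1/J$ such that $\cI\cap\hI$ contains on average $O(\gamma k)+o(k)$ elements with $d_v\notin[a\ell,\ell/\gamma]$. The constant in $O(\gamma k)$ does not depend on $\gamma$.
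\end{lemma}
\begin{proof}
For a fixed set $\cU$ of elements, let $K(\cU)=\E|\cI\cap\hI\cap\cU|$. We first show that
\begin{equation}\label{eq:class}
\frac{K(\cU)}{k}\le\mu\,\Phi\Bigl(\frac1{\mu n\ell}\sum_{v\in\cU}d_v\Bigr)+o(1).
\end{equation}
Let $\hat X_v$ indicate that $v\in\hI$. The variational formula for divergence, applied to the function $\ell X_v\hat X_v$, gives
\[
I(X_v;\hat X_v)\ge\ell\,\Prob(X_v=\hat X_v=1)-\delta e^{\ell}\,\Prob(\hat X_v=1).
\]
The states are independent, so summing over $\cU$ gives $I(\bX_{\cU};\bY)\ge\ell K(\cU)-k$. On the other hand,
\[
I(\bX_{\cU};\bY)\le\sum_cI(Z_c;Y_c\mid\bX_{\cU^c}).
\]
The tests set aside contribute $o(k\ell)$. Any other test contributes $\Phi(\delta|\cN(c)\cap\cU|)+o(1)$. Jensen's inequality and $m\le\mu k\ell$ now give \eqref{eq:class}.

Let $\cU_0=\{v:d_v<\sqrt\ell\}$ and $|\cU_0|=u_0n$. By \eqref{eq:class}, $K(\cU_0)=o(k)$. Fix a letter $y$ with $W_1(y)\ne Q(y)$. Let $\cT$ be the set of $v\notin\cU_0$ for which the frequency of $y$ on $\partial v$ is closer to $W_1(y)$ than to $Q(y)$. By local concentration, $\E|\cT|\le\tau n$ for some positive $\tau=o(1)$, and on average $o(k)$ defectives lie outside $\cU_0\cup\cT$.

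Split the missed defectives into those in $\cU_0$, those in $\cT$ and the rest. Let the mean sizes be $x_0k$, $x_1k$ and $x_2k$. Then $x_0+x_1+x_2=\eps$, $x_0=u_0-o(1)$ and $x_2=o(1)$. Three applications of \eqref{eq:subset} give
\begin{align}
H(\cI\setminus\hI\mid\bY)\le{}&\eps k(L+1)+kx_1\ln\frac{\tau}{x_1}\nonumber\\
&+kx_0\ln\frac{u_0}{x_0}+kx_2\ln\frac1{x_2}.\label{eq:three}
\end{align}
The second line is $o(k)$, and $x_1\ln(\tau/x_1)\le\tau$. This proves \eqref{eq:md}.

Insert \eqref{eq:three} into \eqref{eq:start}, bound the other entropy by $K\psi(g)+O(k)$, and use \eqref{eq:assume}. This gives $x_1\ln(x_1/\tau)\le O(1)$, hence $x_1=o(1)$. So on average only $o(k)$ defectives outside $\cU_0$ are missed.

Choose $a>1/J$ with $\mu\Phi(\gamma a/\mu)<\gamma$. If $J<\infty$, this is possible because $\Phi(s)<Js$ for $s>0$. If $J=\infty$, any small $a>0$ will do. Let $\cU_1=\{v:\sqrt\ell\le d_v<a\ell\}$ and $|\cU_1|=u_1n$. Since $K(\cU_1)=u_1k-o(k)$, \eqref{eq:class} gives
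\[
u_1\le\mu\Phi(u_1a/\mu)+o(1).
\]
As $\Phi(s)/s$ is decreasing, eventually $u_1<\gamma$. Finally, $\sum_vd_v=O(m/\delta)=O(n\ell)$, so $O(\gamma n)$ elements have $d_v>\ell/\gamma$.
\end{proof}

The next bound depends on \eqref{eq:assume}. To see the difficulty, take three elements tested noiselessly in all three pairs. If the three tests are positive, then with high probability exactly two elements are defective. Declaring all three costs one false alarm and leaves entropy $\ln3$, which exceeds $2\psi(3/2)=\ln2$. We must show that such configurations cannot be typical.

\begin{lemma}[Entropy of the detected defectives]\label{lem:fa}
We have
\[
H(\cI\cap\hI\mid\bY,\cI\setminus\hI)\le K\psi(g)+o(k).
\]
\end{lemma}
\begin{proof}
Fix a small $\gamma>0$ and take $a$ from Lemma~\ref{lem:md}. Terms written $o(\cdot)$ may depend on $\gamma$. Call $w$ \emph{regular} if $a\ell\le d_w\le\ell/\gamma$.

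\textit{Step 1 (the overlap graph).} Call $v\ne w$ \emph{adjacent} if $|\partial v\cap\partial w|\ge\ell^{15/16}$. By Lemma~\ref{lem:tests},
\[
\delta\sum_{v\ne w}|\partial v\cap\partial w|\bigl(|\partial v\cap\partial w|-1\bigr)\le\rho\,d_w^2.
\]
For regular $w$, the right-hand side is at most $\ell^{7/4}/\gamma^2=o(\ell^{15/8})$. Thus, whatever its own state, $w$ is adjacent to a defective with probability $o(1)$.

\textit{Step 2 (an ideal score).} Since $1/a<J$, the variational formula for divergence provides a real function $t$ on the output alphabet and constants $b,\kappa>0$ such that $\E_{W_0}e^{t}\le1$ and
\[
1/a<b-\kappa<b+\kappa<e^{-\lambda}\,\E_{W_1}t.
\]
For regular $w$, let $n_{cw}$ be the number of defectives other than $w$ in test $c$, and put
\[
S_w^*=\sum_{c\in\partial w}t(Y_c)\,\mathbf 1\{n_{cw}=0\}.
\]
By local concentration,
\begin{equation}\label{eq:true}
\Prob\bigl(S_w^*\ge(b+\kappa)d_w\mid X_w=1\bigr)=1-o(1).
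\end{equation}
If $X_w=0$, the outcomes that enter $S_w^*$ are, given $\bX$, independent with law $W_0$. Then $\E[e^{S_w^*}\mid\bX]\le1$, and since $(b-\kappa)a>1$,
\begin{equation}\label{eq:false}
\Prob\bigl(S_w^*\ge(b-\kappa)d_w\mid X_w=0\bigr)=o(e^{-\ell}).
\end{equation}

\textit{Step 3 (estimating the score from a sample).} Mark each defective independently with probability $\gamma$, and let $\cM$ be the marked set. There is a finitely supported function $\varphi$ such that, for all $j\ge0$,
\begin{equation}\label{eq:phi}
\bigl|\E\varphi(\mathrm{Bin}(j,\gamma))-\mathbf 1\{j=0\}\bigr|\le\frac{\kappa}{2\max|t|}.
\end{equation}
Indeed, suppose that a summable sequence $(f_j)$ is orthogonal to all the sequences $j\mapsto\Prob(\mathrm{Bin}(j,\gamma)=i)$, $i\ge0$. Then $\sum_jf_jz^j$ vanishes with all its derivatives at $z=1-\gamma$, so $f=0$. By the Hahn--Banach theorem, the span of these sequences is uniformly dense among the sequences tending to zero. This gives \eqref{eq:phi}.

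Let $m_{cw}$ count the marked elements other than $w$ in $c$, and put
\[
S_w=\sum_{c\in\partial w}t(Y_c)\,\varphi(m_{cw}).
\]
This score is a function of $(\bY,\cM)$. We claim that, uniformly over regular $w$ adjacent to no defective,
\begin{equation}\label{eq:sample}
\Prob\bigl(|S_w-S_w^*|>\kappa d_w\mid\bX,\bY\bigr)=o(1).
\end{equation}
All terms of $S_w$ are bounded. A term with $n_{cw}>\ell^{1/32}$ is nonzero with probability $o(1)$, because $\varphi$ has finite support. These terms contribute $o(d_w)$ in absolute mean, and they contribute nothing to $S_w^*$. Any other term depends on at most $\ell^{1/32}$ marks, and each mark enters fewer than $\ell^{15/16}$ terms. The sum of these terms therefore has variance $o(d_w^2)$. By \eqref{eq:phi}, its mean is within $\kappa d_w/2$ of $S_w^*$. This proves \eqref{eq:sample}.

\textit{Step 4 (the independent set).} Call $w$ a \emph{candidate} if it is regular, $w\in\hI$ and $S_w\ge bd_w$. Let $\cA$ be the set of unmarked defective candidates that are adjacent to no defective. Let $\cB=\cI\setminus\cA$, so that $\cM\subseteq\cB$. Write $K_1=\E|\cA|$ and $K_2=\E|\cB\cap\hI|=K-K_1$. By Lemma~\ref{lem:md}, Step~1, \eqref{eq:true} and \eqref{eq:sample},
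\begin{equation}\label{eq:K2}
K_2=O(\gamma k)+o(k).
\end{equation}

Let $\Gamma$ be the adjacency graph on the candidates that are neither in $\cB$ nor adjacent to $\cB$. It is a function of $(\bY,\cB,\cM)$, it has at most $N$ vertices on average, and $\cA$ is an independent set of it.

A free vertex $w$ of $\Gamma$ is a non-defective candidate adjacent to no defective. It satisfies either $|S_w-S_w^*|>\kappa d_w$ or $S_w^*\ge(b-\kappa)d_w$. Summing \eqref{eq:sample} over $\hI$, the first case occurs for $o(N)$ vertices on average. Summing \eqref{eq:false} over all regular elements, the second occurs for $o(ne^{-\ell})=o(N)$. Lemma~\ref{lem:mis} and \eqref{eq:psi} give
\begin{align*}
H(\cA\mid\Gamma)&\le K_1\psi(gK/K_1)+o(k)\\
&\le K_1\psi(g)+2K_2+o(k).
\end{align*}

\textit{Step 5 (adding the entropies).} Given $\bY$ and $\cI\setminus\hI$, describe first $\cB\cap\hI$, then $\cM$, and then $\cA$. By \eqref{eq:subset} and \eqref{eq:psi},
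\begin{align*}
H(\cB\cap\hI\mid\bY)&\le K_2\psi(g)+K_2\ln(e^2K/K_2),\\
H(\cM\mid\cB)&\le\gamma k\ln(e/\gamma).
\end{align*}
By \eqref{eq:K2}, the three entropies add up to at most
\[
K\psi(g)+O\bigl(k\gamma\ln(1/\gamma)\bigr)+o(k).
\]
Since $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Lower Bound on the Number of Tests}

Inserting Lemmas~\ref{lem:md} and \ref{lem:fa} into \eqref{eq:start} gives
\[
mC\ge(1-\eps)k(L+1)-K\psi(g)-o(k)=nR-o(k).
\]
This is the first part of Theorem~\ref{thm:main}.

\section{Achievability Analysis}\label{sec:ach}

In this section, we show that a random ensemble detects almost all defectives with only $o(k)$ tests above $H(\bX)/C$. Applying it to blocks of elements then gives the second part of Theorem~\ref{thm:main}.

\begin{lemma}[Average error of the Bernoulli ensemble]\label{lem:ens}
Let $\delta\to0$ and $k\ge L^{12}$. Take
\[
m=\bigl\lceil k(L+1+L^{-1/2})/C\bigr\rceil
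\]
tests, and include each edge independently with probability $1-e^{-\lambda/k}$. There is a detector whose expected number of errors, averaged over the ensemble, is $O(k/L^2)$.
\end{lemma}
\begin{proof}
Call a set $\cJ$ \emph{admissible} if its size is within $k/L^5$ of $k$. Let $Z_c(\cJ)$ indicate that test $c$ meets $\cJ$, and put
\[
\iota(\cJ)=\sum_c\ln\frac{W_{Z_c(\cJ)}(Y_c)}{Q(Y_c)}.
\]
Say that $\cJ$ \emph{passes} if it is admissible and $\iota(\cJ)\ge mC-k/L^2$. The detector returns a passing set, or the empty set if there is none. It makes at most $|\cI|+2k$ errors, so events of probability $O(L^{-2})$ contribute $O(k/L^2+\sqrt k)=O(k/L^2)$ to the mean.

By Chebyshev's inequality, $\cI$ is admissible with probability $1-O(L^{-2})$. Condition on an admissible $\cI$. The terms of $\iota(\cI)$ are independent and bounded, with mean $C+O(L^{-5})$. So, with probability $1-O(L^{-2})$,
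\begin{equation}\label{eq:typ}
|\iota(\cI)-mC|\le k/L^2,
\end{equation}
and then $\cI$ passes.

Let $\cJ$ be admissible, $\cS=\cJ\cap\cI$ and $|\cS|=(1-x)k$. If $x<L^{-2}$, returning $\cJ$ causes $O(k/L^2)$ errors. It remains to exclude all $\cJ$ with $x\ge L^{-2}$. Put $p=1-e^{-\lambda x}$. Let $P_c=W_1$ if $c$ meets $\cS$ and $P_c=W_p$ otherwise, and define
\[
A(\cS)=\sum_c\ln\frac{P_c(Y_c)}{Q(Y_c)}.
\]
Given $\bY$ and the edges of $\cI$, the set $\cJ\setminus\cS$ meets the tests independently, each with probability $p(1+O(L^{-3}))$. The conditional mean of $e^{\iota(\cJ)}$ is thus at most $e^{A(\cS)+O(k/L^2)}$. By Markov's inequality, $\cJ$ passes with conditional probability at most
\begin{equation}\label{eq:pass}
\exp\bigl(A(\cS)-mC+O(k/L^2)\bigr).
\end{equation}

\textit{Case $x>1-L^{-2}$.} The ratio $P_c(Y_c)/Q(Y_c)$ is bounded. It equals $1+O(L^{-2})$ unless $c$ meets $\cS$, which has probability $O(L^{-2})$. Hence $\E e^{A(\cS)}\le e^{O(k/L)}$. There are at most $\exp(k(L+1)+O(k/L^4))$ admissible sets. By \eqref{eq:pass}, the probability that some set in this case passes is at most $\exp(-kL^{-1/2}+O(k/L))$.

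\textit{Case $L^{-2}\le x\le1-L^{-2}$.} Put $\sigma=x(1-x)$. The quantity $(1-x)\iota(\cI)-A(\cS)$ is a sum of $m$ independent terms $(1-x)b_c-xa_c$, where
\[
a_c=\ln\frac{P_c(Y_c)}{Q(Y_c)},\qquad b_c=\ln\frac{W_{Z_c}(Y_c)}{P_c(Y_c)}.
\]
Both $a_c$ and $b_c$ are $O(\ln L)$ almost surely. Each term has mean
\[
\Phi(\lambda x)-x\Phi(\lambda)+O(L^{-3}\ln L),
\]
which is $\Omega(\sigma)$ by the strict concavity of $\Phi$. Further, $b_c=O(x)$ except with probability $O(x)$, and $a_c=O(1-x)$ except with probability $O(1-x)$. Each term thus has variance $O(\sigma\ln^2L)$. By Bernstein's inequality, there is a constant $c_0>0$ such that
\begin{equation}\label{eq:A}
A(\cS)\le(1-x)\iota(\cI)-c_0m\sigma
\end{equation}
except with probability $\exp(-\Omega(m\sigma/\ln^2L))$.

For each $x$ there are $\exp(O(k\sigma\ln L))$ choices of $\cS$, whereas $m=\Theta(kL)$. So \eqref{eq:A} holds for all $\cS$ in this case with probability $1-O(L^{-2})$. For each $x$, the number of admissible $\cJ$ is at most
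\[
\exp\bigl(xk(L+1)+O(k\sigma\ln L)\bigr).
\]
On the events \eqref{eq:typ} and \eqref{eq:A}, the sum of \eqref{eq:pass} over these sets is at most $\exp(-c_0m\sigma/2)=\exp(-\Omega(k/L))$. Summing over the $O(k)$ values of $x$ completes the proof.
\end{proof}

\subsection{Upper Bound on the Number of Tests}

Under the hypotheses of the second part of Theorem~\ref{thm:main}, put
\[
s=\ell^{-7/4},\qquad u=\frac{1-\eps}{1-s},\qquad g'=(1-2s)g.
\]
Eventually $u\le1$ and $g'\ge1$. Let $g_1=\lfloor g'\rfloor$ and $g_2=g_1+1$. Choose $u_1,u_2\ge0$ with $u_1+u_2=u$ and $u_1g_1+u_2g_2=ug'$.

For each $i$ with $u_i\ge\ell^{-2}$, form $\lfloor u_in/g_i\rfloor$ blocks of $g_i$ elements, all blocks being disjoint. The other elements are not tested and are declared non-defective. The elements of a block take part in the same tests and receive the same decision. A block of size $g_i$ thus acts as a single element of prevalence
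\[
\delta_i=1-(1-\delta)^{g_i}=g_i\delta\bigl(1-O(e^{-\ell})\bigr).
\]
Here $\ln(1/\delta_i)=\ell+O(1)$, and the mean number of defective blocks is $\Omega(\ell^{13})$. Lemma~\ref{lem:ens} therefore applies to each of the two families. For each, select a graph that is no worse than the ensemble average.

The expected number of detected defectives is at least
\[
uk-O(k/\ell^2)\ge(1-s)uk=(1-\eps)k.
\]
On average, the defective blocks contain at most $uk(g'-1)$ non-defective elements, and wrongly declared blocks add $O(g'k/\ell^2)$. The expected number of false alarms is thus at most
\[
uk(g'-1+sg')\le uk(1-s)(g-1)=\alpha(1-\delta)n.
\]
Both targets are met. Finally,
\begin{align*}
mC&\le\sum_{i=1}^2u_ik\bigl(L+1-\ln g_i+o(1)\bigr)\\
&=uk\bigl(L+1-\psi(g')\bigr)+o(k)=nR+o(k),
\end{align*}
because $L-\psi(g')=O(\ell)$, $s\ell\to0$ and $\psi(g)-\psi(g')=O(s)$. This completes the proof of Theorem~\ref{thm:main}.

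\section{Examples of Application}\label{sec:examples}

We give three consequences, each in the range where both parts of Theorem~\ref{thm:main} apply.

\smallskip
\textit{The Value of a False Alarm}: Consider noiseless tests, and allow $f\le(1-\eps)k$ false alarms on average. Then $g\le2$ and $\psi(g)=(g-1)\ln2$. The optimal number of tests is
\[
(1-\eps)\,k\log_2(e/\delta)-f+o(k).
\]
Each permitted false alarm saves one test.

\smallskip
\textit{Total Number of Errors}: Allow $\eta k$ errors of either kind on average, for a fixed $\eta\in(0,1)$, and let $k\ge L^{15}$. The optimal number of tests is
\[
(1-\eta)\,nh(\delta)/C+o(k).
\]
For the lower bound, a scheme with $\beta k$ false alarms has $\eps\le\eta-\beta$. Since $(1-\eps)\psi(g)\le\beta\ln2$, we get $R\ge(1-\eta)\delta(L+1)$. For the upper bound, take $\alpha=2\delta L^{-3/2}$ and $\eps=\eta-2L^{-3/2}$. Leaving a fraction $\eta$ of the population untested is thus optimal to within $o(k)$ tests.

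\smallskip
\textit{Gap to the Rate-Distortion Bound}: Shannon's bound is $C\xi\ge R_{\mathsf{Sh}}$, where $R_{\mathsf{Sh}}$ is the mutual information between a Bernoulli$(\delta)$ state and a decision with error probabilities $\alpha$ and $\eps$. With $\hat p=(1-\eps)\delta g$,
\[
R_{\mathsf{Sh}}=h(\delta)-\hat p\,h(1/g)-(1-\hat p)\,h\Bigl(\frac{\eps\delta}{1-\hat p}\Bigr).
\]
Expanding the entropies shows that $(R-R_{\mathsf{Sh}})/\delta$ equals
\[
\eps\ln(1/\eps)+(1-\eps)\bigl[g\,h(1/g)-\psi(g)\bigr]+o(1).
\]
This gap does not depend on the test noise. It is bounded away from zero if $\eps$ or $g-1$ is. Table~\ref{tab:gap} converts it into tests for the noiseless case.

\begin{table}[t]
\centering
\caption{Limiting number of noiseless tests per defective needed above the rate-distortion bound}
\label{tab:gap}
\begin{tabular}{lccccc}
\toprule
 & $g\to1$ & $g=1.5$ & $g=2$ & $g=4$ & $g\to\infty$\\
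\midrule
$\eps\to0$ & 0 & 0.877 & 1.000 & 1.245 & 1.443\\
$\eps=0.1$ & 0.332 & 1.122 & 1.232 & 1.453 & 1.631\\
$\eps=0.5$ & 0.500 & 0.939 & 1.000 & 1.123 & 1.221\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

The optimal trade-off between tests, false alarms and misdetections in non-adaptive group testing was determined to within $o(1)$ tests per defective, for vanishing prevalence and FA probability and under the conditions of Theorem~\ref{thm:main}. Memoryless noise on the outcomes enters only through its capacity. The result is asymptotic, and the detector used for achievability performs an exhaustive search. The converse also applies at the zero-MD and zero-FA operating points of COMP and DD, but the achievability part does not. Adaptive schemes are not covered.

\begin{thebibliography}{99}

\bibitem{dorfman}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, 1943.

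\bibitem{survey}
M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, no.~3--4, 2019.

\bibitem{aldridge}
M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.

\bibitem{source}
E.~Ben Yacoub, G.~Liva, E.~Paolini, and M.~Chiani, ``Ensemble average analysis of non-adaptive group testing with sparse pooling graphs,'' arXiv:2507.20281, 2025.

\bibitem{SC16}
J.~Scarlett and V.~Cevher, ``Phase transitions in group testing,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2016.

\bibitem{SC17}
J.~Scarlett and V.~Cevher, ``How little does non-exact recovery help in group testing?'' in \emph{Proc. IEEE ICASSP}, 2017.

\bibitem{MS25}
D.~McMorrow and J.~Scarlett, ``Optimal non-adaptive group testing with one-sided error guarantees,'' arXiv:2506.10374, 2025.

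\bibitem{CGHL}
A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' arXiv:1911.02287, 2019.

\bibitem{noisySC}
A.~Coja-Oghlan, M.~Hahn-Klimroth, L.~Hintze, D.~Kaaser, L.~Krieg, M.~Rolvien, and O.~Scheftelowitsch, ``Noisy group testing via spatial coupling,'' \emph{Combin. Probab. Comput.}, 2025.

\bibitem{KP21}
G.~Koliander and G.~Pichler, ``Modelling the utility of group testing for public health surveillance,'' \emph{Infect. Dis. Model.}, vol.~6, 2021.

\bibitem{AJM}
A.~Agarwal, S.~Jaggi, and A.~Mazumdar, ``Novel impossibility results for group-testing,'' arXiv:1801.02701, 2018.

\bibitem{MM65}
J.~W. Moon and L.~Moser, ``On cliques in graphs,'' \emph{Israel J. Math.}, vol.~3, 1965.

\bibitem{nielsen}
J.~M. Nielsen, ``On the number of maximal independent sets in a graph,'' BRICS Report RS-02-15, 2002.

\bibitem{radha}
J.~Radhakrishnan, ``An entropy proof of Bregman's theorem,'' \emph{J. Combin. Theory Ser. A}, vol.~77, no.~1, 1997.

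\bibitem{AS12}
G.~K. Atia and V.~Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.

\end{thebibliography}

\end{document}
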